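# A Conditional Threshold for Massively Parallel Nearest-Neighbourhood Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang and Quek (2026) construct constant-approximate shortest path oracles in $\operatorname{poly}(\log\log n)$ rounds of the near-linear and heterogeneous Massively Parallel Computation (MPC) models. Their algorithms compute exact distances from every vertex to its $k$ nearest vertices, under the condition that $k^2$ words fit on every machine. We give evidence that this condition is the true threshold.

Our lower bounds for graph problems assume a conjecture, formulated here, that dependent table lookups cannot be parallelised. We prove its random-oracle analogue, but do not know whether it follows from the 1-vs-2-cycles conjecture. Under our conjecture, the following hold for any polynomial total memory.

- With small machines of memory $n^\gamma$ and one near-linear machine, exact $n^\beta$-nearest distances require $\Omega(\log n/\log\log n)$ rounds for every constant $\beta>\gamma/2$. This separates the heterogeneous and near-linear models exponentially.
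- For directed graphs, or for undirected graphs with exponential weights, the $O(\log h)$-round graph exponentiation algorithm for $k$-nearest $h$-hop neighbourhoods is optimal in near-linear MPC up to a factor $O(\log\log n)$. This holds even when $k$ is an arbitrarily small power of $n$.
- For $\varepsilon\ge1/n$, a $(1+\varepsilon)$-approximation of one distance requires $\Omega(\log(1/\varepsilon)/\log\log n)$ rounds of near-linear MPC. Unconditionally, $O(\log(1/\varepsilon)+\log\log n)$ rounds suffice.

## 1 Introduction

Distances in undirected graphs can be approximated very quickly in the MPC model once some machine can hold a near-linear number of words. Dory and Matar [DM24] obtained $\operatorname{poly}(\log\log n)$ rounds for unweighted graphs. Building on Bui et al. [BCC+24], Chang and Quek [CQ26] obtained a constant approximation for weighted graphs in a similar number of rounds. We study how far their method extends.

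**The MPC Model.** The input is spread arbitrarily over machines that exchange messages in synchronous rounds. In one round, a machine can send and receive only as much as fits in its memory, which is counted in words of $O(\log n)$ bits. In the *near-linear* model, every machine has $\tilde\Theta(n)$ words. In the *heterogeneous* model [FHO22], only one machine is that large, and the others have $\Theta(n^\gamma)$ words for a constant $\gamma\in(0,1]$. We allow polynomially many machines throughout.

**Exact Nearest Neighbourhoods.** The oracles of [CQ26] are approximate, but their central step is exact. It computes the *$k$-nearest edge set* $E_k$, which joins every vertex to its $k$ closest vertices by edges weighted with the true distances. In the heterogeneous model this takes $O(\log^2\log n)$ rounds if $k^2\in O(n^\gamma)$. In the near-linear model it takes $O(\log\log n)$ rounds if $k^2\le n$.

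The condition on $k$ arises because one machine gathers $k$ edges from each of $k$ vertices. It could be an artefact of that implementation. Removing it would give exact all-pairs distances at $k=n$, for which repeated min-plus squaring takes $O(\log n)$ rounds.

**Known Hardness.** A superconstant lower bound for a polynomial-time problem, with polynomial local and total memory, would imply $\mathsf P\ne\mathsf{NC}^1$ [RVW18]. Lower bounds in this setting are therefore conditional. The usual reductions from the 1-vs-2-cycles conjecture [GKU19, NS22] concern the sublinear regime, and a near-linear machine can store a cycle outright. Fischer, Horowitz and Oshman [FHO22] asked whether conditional hardness can be extended to the heterogeneous model.

> **Question 1.** Can $E_k$ be computed in $\operatorname{poly}(\log\log n)$ rounds when $k^2$ words do not fit on every machine?

### 1.1 Our Contributions

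We answer Question 1 in the negative, assuming that a computation which repeatedly consults large tables is inherently sequential.

**Definition 1.1 (Lookup Circuits).** Let $N=2^\ell$. A *lookup circuit* of order $b$ and depth $L$ has layers $0,\dots,L$, each with $\ell^b$ Boolean gates. The gates of layer $0$ are constants. Layer $i\ge1$ has a table $T_i:\{0,1\}^\ell\to\{0,1\}$, and each of its gates is of one of two kinds.

- A *formula gate* applies a De Morgan formula with at most $\ell^b$ leaves to gates of layer $i-1$.
- A *table gate* returns the entry of $T_i$ at the address spelled by $\ell$ specified gates of layer $i-1$.

To *evaluate* a circuit is to output its last layer, given its wiring and its tables.

**Conjecture (Lookup Conjecture).** For every constant $\delta\in(0,1)$ and every $M=M(N)$ with $1\le M\le\operatorname{poly}(N)$, there is a constant $b$ with the following property. No randomised MPC algorithm evaluates $M$ lookup circuits of order $b$ and depth $\log N$, with high probability, in $o(\log N)$ rounds, using $\operatorname{poly}(N)$ machines of memory $O(N^{1-\delta})$ and one machine of memory $O(MN^{1-\delta})$.

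Evaluating one layer at a time takes $O(\log N)$ rounds. The case $M=1$ says that this is optimal when no machine can hold a table. The general case adds one machine that can hold a polynomially small fraction of the circuits.

The conjecture is modelled on a random-oracle lower bound of Chung, Ho and Sun [CHS20]. In Appendix A we prove it, for every $M$, with the formula layers replaced by a random oracle.

**Theorem 1 (The Threshold).** Let $\gamma\in(0,1]$ and $\beta\in(\gamma/2,1]$ be constants, and let $k=\lceil n^\beta\rceil$. Assume the Lookup Conjecture. In the heterogeneous model with polynomial total memory, computing $E_k$ for connected undirected graphs with polynomially bounded weights requires $\Omega(\log n/\log\log n)$ rounds. This holds even if the set of $k$ nearest vertices of every vertex is given.

For $\beta>1/2$, the same bound holds in the near-linear model and needs only the case $M=1$ of the conjecture.

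So the complexity jumps from $\operatorname{poly}(\log\log n)$ to almost $\log n$ at the exponent where the algorithm of [CQ26] stops. The bound is within a factor $O(\log\log n)$ of repeated squaring. It also conditionally separates the two models. For $\gamma/2<\beta\le1/2$, the same problem takes $O(\log\log n)$ near-linear rounds and $\Omega(\log n/\log\log n)$ heterogeneous rounds.

Chang and Quek identify their Lemma 3.4 as a bottleneck. It extracts $k$-nearest $h$-hop neighbourhoods in $O(\log h)$ rounds by graph exponentiation. The method also works for directed graphs and, given room to store the numbers, for large weights. In that generality it is nearly optimal even far below the threshold.

**Theorem 2 (Small Neighbourhoods).** Let $\beta\in(0,1)$ be a constant, let $k=\lceil n^\beta\rceil$, and let $(\log n)^{\omega(1)}\le h\le n$. Assume the Lookup Conjecture for $M=1$. In the near-linear model with polynomial total memory, finding the $k$-nearest $h$-hop neighbourhood of one given vertex, with its $h$-hop distances, requires $\Omega(\log h/\log\log n)$ rounds on each of the following classes:

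1. unweighted directed acyclic graphs;
2. connected undirected graphs whose weights are powers of two, at most $2^h$, given by their exponents.

Our last result concerns how accurate a fast oracle can be.

**Theorem 3 (Accuracy).** Consider the near-linear model with polynomial total memory.

1. Assume the Lookup Conjecture for $M=1$, and let $1/n\le\varepsilon\le(\log n)^{-\omega(1)}$. A $(1+\varepsilon)$-approximation of the distance between two given vertices of an unweighted undirected graph requires $\Omega(\log(1/\varepsilon)/\log\log n)$ rounds. This remains true if every machine has memory $O(n^\alpha)$ for a constant $\alpha<2$.
2. Unconditionally, for $0<\varepsilon\le1/2$, all distances in an undirected graph with polynomially bounded weights can be $(1+\varepsilon)$-approximated with high probability in $O(\log(1/\varepsilon)+\log\log n)$ rounds.

The lower bound applies to the sum of the preprocessing and query times of any distance oracle. Thus $\operatorname{poly}(\log\log n)$ rounds can reach $\varepsilon=2^{-\operatorname{poly}(\log\log n)}$, and under the conjecture they cannot reach $\varepsilon=2^{-(\log\log n)^{\omega(1)}}$.

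We prove no lower bound for constant-factor approximation. Nor do we prove one for $E_k$ below the threshold on undirected graphs with polynomial weights. Our results limit the range and accuracy of the method of [CQ26], and leave open whether its round complexity can be reduced within that range.

### 1.2 Related Work

**Sequential Computations in MPC.** Chung, Ho and Sun [CHS20] showed that a chain of $T$ random-oracle calls, interleaved with table lookups, needs $\Omega(T/\log^2T)$ rounds. Appendix A analyses a variant of their function that reads many entries per step. This removes the logarithmic loss, and our analysis also allows the additional large machine.

**Streaming.** Multi-pass lower bounds for reachability and distances were proved in [GO16, AR20, CKP+21]. In particular, Chen et al. [CKP+21] showed that $o(\sqrt{\log n})$ passes require $n^{2-o(1)}$ space. These arguments limit the total communication. They do not directly bound MPC algorithms, which may move and copy every edge in every round.

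### 1.3 Organisation

Section 2 fixes notation and states the tools we import. Section 3 outlines our one building block, an embedding of lookup circuits into graphs. Section 4 derives the lower bounds from the embedding, and Section 5 constructs it. Appendix A contains the random-oracle theorem, and Appendix B proves the upper bound in Theorem 3.

## 2 Preliminaries

### 2.1 Notation

Logarithms are to base two, and edge weights are positive integers. We write $d_G(u,v)$ for distance, and $d_G^{(h)}(u,v)$ for the least length of a path with at most $h$ edges. The sets $N_k(u)$ and $N_k^{(h)}(u)$ contain the $k$ vertices closest to $u$ under these two functions, including $u$, with ties resolved in favour of smaller IDs. In directed graphs, distances are measured from $u$. The set $E_k$ has an edge $\{u,v\}$ of weight $d_G(u,v)$ for every $v\in N_k(u)$.

A problem *requires $\Omega(f)$ rounds* if no algorithm solves it with probability $2/3$ in $o(f)$ rounds. Parameters such as $h(n)$ and $\varepsilon(n)$ are assumed to be efficiently computable. Our reductions use polynomial local computation. The conjecture and the theorems may therefore both be read with polynomial local computation, or both with unbounded local computation.

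### 2.2 Useful Tools

We use the standard fact that polynomially many items can be sorted, broadcast and aggregated in $O(1)$ rounds when the local memory is polynomial [GSZ11]. The following upper bounds form the easy side of the threshold.

**Lemma 2.1 (Below the Threshold).** For a connected undirected graph with polynomially bounded weights, $E_k$ can be computed with high probability and polynomial total memory

- in $O(\log^2\log n)$ heterogeneous rounds if $k^2\in O(n^\gamma)$ [CQ26, Lemmas 4.1 and 4.24];
- in $O(\log\log n)$ near-linear rounds if $k\le\sqrt n$ [BCC+24, Section 3.2].

The second algorithm is stated for the congested clique. It runs in near-linear MPC with one machine per vertex.

## 3 Technical Overview

### 3.1 The Building Block

To be hard for a near-linear machine, a graph must hold an $N$-bit table in its edges while having polynomially fewer than $N$ vertices. A path in such a graph cannot remember even one address, since its only memory is its current vertex. We show that it can nevertheless carry out almost $\log N$ layers of dependent lookups.

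**Lemma 3.1 (Embedding).** Fix constants $\rho\in(0,1/2]$ and $\theta\in(0,1)$, and an order $b$. There is an integer $K$ such that the following holds for all large $\ell$.

Let $g$ be a gate in the last layer of a lookup circuit of order $b$ and depth $L$, where $1\le L\le\ell$, and put $H=\ell^{KL}$. There is a directed graph $D$ with vertex layers $V_0,\dots,V_H$, all of whose edges lead from one layer to the next, and with vertices $s\in V_0$ and $t\in V_H$, such that:

- **(E1)** $t$ is reachable from $s$ if and only if $g$ has value $1$.
- **(E2)** $D$ has at most $H^3N^{1-\rho+\theta}$ vertices.
- **(E3)** At most $H^3N^{\rho+\theta}$ vertices are reachable from $s$.
- **(E4)** If $H\le N$, then $D$ can be built in $O(1)$ rounds with local memory $N^{\Omega(1)}$ and total memory $\operatorname{poly}(N)$.

With $\rho=1/2$, a circuit occupies only about $\sqrt N$ vertices. This is the source of the threshold at $k^2$. With small $\rho$, the graph is only slightly smaller than a table, but very little of it is reachable from $s$. This gives Theorem 2.

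### 3.2 Reading a Table Without Storing the Address

The graph $D$ is the configuration graph of a nondeterministic recursive program. Each recursive call has $O(\log\log N)$ private bits, and all calls share one register $p$ of about $(1-\rho)\log N$ bits. An address is split into two parts $(y,x)$, whose digits are recomputed whenever they are needed. The two parts are handled differently.

**The first part.** The register may already be in use by the callers, so we cannot overwrite it with $y$. Instead, we apply the reversible update $p\mapsto\lambda p+y$ and read a low-degree extension of the table at that point. Summing over all $\lambda\ne0$ cancels the unknown initial content of $p$.

**The second part.** The part $x$ is never stored. The program guesses a vector $v$ by following an edge from $p$ to $p+v$, and this edge supplies the table value for $x=v$. Afterwards $v$ is forgotten, but the guess can still be checked. Computing $\langle x,p\rangle$ before and after the move gives $\langle x,v\rangle$, and hence $\|x-v\|^2$. This number fits in the private memory, and it vanishes only for the correct guess.

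Each layer of the circuit multiplies the number of configurations and the running time by $\operatorname{polylog}N$. We can therefore afford $\Theta(\log N/\log\log N)$ layers.

### 3.3 Comparison with Prior Work

The treatment of $y$ is the technique of Cook and Mertz for tree evaluation [CM24]. It draws on catalytic computation [BCK+14] and on reading a polynomial along a line [BF90]. By itself, it needs registers large enough for a whole address, and so gives at least $N$ configurations.

The check on $x$ is the convexity argument behind the induced matchings of Behrend and Ruzsa–Szemerédi [Beh46, RS78]. The closest earlier constructions are the permutation hiding graphs of [CKP+21, AS23], which select such a matching using recursively built gadgets on both sides of it. Their purpose is to hide a permutation from a streaming algorithm. Combining the selection with the Cook–Mertz technique lets us evaluate arbitrary lookup circuits, with polynomially more addresses than vertices and with a small reachable set.

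## 4 The Lower Bounds

Each proof evaluates many layers at once by a distance computation and then applies the following lemma.

**Lemma 4.1 (Speed-Up).** Fix $\delta\in(0,1/2)$ and $M\le\operatorname{poly}(N)$. Suppose that for every $b$ there are $L=L(N)\le\ell$, with $L\to\infty$, and an $o(L)$-round algorithm for the following task. Given $M$ circuits of order $b$ and depth $L$, with one last-layer gate marked in each, it outputs the values of all marked gates with probability at least $2/3$. Suppose that it uses $\operatorname{poly}(N)$ machines of memory $O(N^{1-2\delta})$ and one of memory $O(MN^{1-2\delta})$. Then the Lookup Conjecture fails for $\delta$ and $M$.

*Proof.* Cut each circuit of depth $\ell$ into $\lceil\ell/L\rceil$ pieces of depth $L$, padding the last piece with layers that copy their input. Process the pieces in order, using the last layer of each as the constants of the next.

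For one piece, run the algorithm $O(\ell)$ times for each of the $\ell^b$ gate positions, all in parallel, and take majorities. All answers are correct with high probability. One machine plays the large machine in every run, which costs a factor $\operatorname{polylog}N\le N^\delta$ in memory. The number of rounds is $\lceil\ell/L\rceil\cdot(o(L)+O(1))=o(\ell)$. ∎

**Choosing the Depth.** Suppose $\rho$, $\theta$ and $b$ are fixed, and let $\ell^{\omega(1)}\le X\le\operatorname{poly}(N)$. The *depth for $X$* is the largest $L$ with
$$H=\ell^{KL}<\min\{X,N^\theta\}.$$
It satisfies $L=\Theta(\log X/\log\log N)$, $L\to\infty$ and $L\le\ell$. For this depth, the bounds in (E2) and (E3) are at most $N^{1-\rho+4\theta}$ and $N^{\rho+4\theta}$.

In each proof below, $N$ is large and $n=\lceil N^\mu\rceil$ for a constant $\mu$. The choices of $\mu,\rho,\theta,\delta$ and $M$ do not depend on $b$.

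### 4.1 The Threshold

*Proof of Theorem 1.* Since $\beta>\gamma/2$, we can choose $\mu$ with
$$\frac1{2\beta}<\mu<\frac1{\max\{\beta,\gamma\}}.$$
Put
$$\rho=\tfrac12,\qquad\theta=\tfrac15\left(\beta\mu-\tfrac12\right),\qquad\delta=\tfrac13\left(1-\mu\max\{\beta,\gamma\}\right),\qquad M=\lfloor n/k\rfloor.$$
Let $L=\Theta(\log n/\log\log n)$ be the depth for $X=n$. Given $M$ circuits of depth $L$ with marked gates, build their graphs $(D_j,s_j,t_j)$ by Lemma 3.1. Each has at most $N^{1/2+4\theta}<k$ vertices.

*Construction.* Form an undirected graph $G$ on $n$ vertices as follows.

1. Forget the directions in $D_j$, give its edges weight $1$, and pad it with new vertices to a block $U_j$ of exactly $k$ vertices. Give the largest ID in the block to a padding vertex $u_j$.
2. Join $s_j$, by an edge of weight $H+1$, to every other vertex of $U_j$ not already adjacent to it.
3. Join $s_1$, by edges of weight $3(H+1)$, to $s_2,\dots,s_M$ and to the $n-Mk$ remaining vertices.

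The graph is connected and has polynomially bounded weights. By (E4), it is built in $O(1)$ rounds.

*The neighbourhoods are known.* Distances inside a block are at most $2(H+1)$, and leaving a block costs at least $3(H+1)$. Hence $N_k(u)=U_j$ for every $u\in U_j$.

A remaining vertex $u$ is within $4(H+1)$ of all of $U_1$, with equality for $u_1$. It is at least $6(H+1)$ from every other vertex. Hence $N_k(u)=\{u\}\cup(U_1\setminus\{u_1\})$. None of these sets depends on the tables, so the reduction can supply them.

*The distances give the answers.* A path of unit edges from $s_j$ to $t_j$ has length at least $H$, with equality exactly when it is a directed path of $D_j$. Every other path has length at least $H+1$. By (E1), the edge $\{s_j,t_j\}\in E_k$ has weight $H$ if and only if the $j$th marked gate has value $1$.

*Memory.* A small machine has $O(n^\gamma)\subseteq O(N^{1-3\delta})$ words. Since $n\le2Mk$ and $k\in O(N^{1-3\delta})$, the large machine has $\tilde O(n)\subseteq O(MN^{1-2\delta})$ words. So an $o(\log n/\log\log n)$-round algorithm for $E_k$ meets the hypothesis of Lemma 4.1, and the conjecture fails.

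For the near-linear model, take $\gamma=1$ and put the same circuit in every block. Every machine now has $\tilde O(n)\subseteq O(N^{1-2\delta})$ words, so Lemma 4.1 applies with a single circuit. ∎

### 4.2 Small Neighbourhoods

*Proof of Theorem 2.* Put $\rho=\beta/(1+\beta)$ and choose $\mu\in(1-\rho,1)$. Then $\beta\mu>\beta(1-\rho)=\rho$. Put
$$\theta=\tfrac15\min\{\mu-(1-\rho),\ \beta\mu-\rho\},\qquad\delta=\tfrac13(1-\mu).$$
Let $L=\Theta(\log h/\log\log n)$ be the depth for $X=h$, so that $H<h$. The graph $D$ of Lemma 3.1 has $o(n)$ vertices, and at most $k$ of them are reachable from $s$.

*Directed graphs.* Pad $D$ with isolated vertices. Every vertex reachable from $s$ is reachable within $h$ hops, so it belongs to $N_k^{(h)}(s)$. Thus $t$ is reported with a finite distance if and only if the marked gate has value $1$.

*Undirected graphs.* Pad $D$ to $n-k$ vertices and forget the directions. Give the edges between $V_\tau$ and $V_{\tau+1}$ weight $2^{H-1-\tau}$. Attach $k$ new leaves to $s$ by edges of weight $2^H$. Join $s$ to every vertex still not adjacent to it by an edge of weight $2^{H+1}$.

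A walk from $s$ that takes $\tau$ forward edges has length $2^H-2^{H-\tau}$. One backward edge then brings its length to exactly $2^H$, at a vertex outside $V_H$. Hence the vertices at distance less than $2^H$ from $s$ are exactly those reachable in $D$. If $t$ is not among them, its distance exceeds $2^H$.

If $t$ is reachable, it is therefore one of at most $k$ vertices at $h$-hop distance below $2^H$, and $t\in N_k^{(h)}(s)$. Otherwise all $k$ leaves are strictly closer than $t$, and $t\notin N_k^{(h)}(s)$.

In both cases, one call determines the marked gate using machines of memory $\tilde O(n)\subseteq O(N^{1-2\delta})$. Lemma 4.1 with $M=1$ completes the proof. ∎

### 4.3 Accuracy

*Proof of Theorem 3(1).* We may assume $\alpha>1$, which covers near-linear memory. Choose $\mu\in(1/2,1/\alpha)$, and put $\rho=1/2$, $\theta=(\mu-1/2)/5$ and $\delta=(1-\alpha\mu)/3$. Let $L=\Theta(\log(1/\varepsilon)/\log\log n)$ be the depth for $X=1/\varepsilon$.

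The graph $D$ has at most $n$ vertices. Pad it and forget the directions. If the marked gate has value $1$, the distance from $s$ to $t$ is $H$, and its estimate is at most $(1+\varepsilon)H<H+1$. Otherwise every path from $s$ to $t$ has a backward edge, and the estimate is at least $H+2$. The machines have memory $O(n^\alpha)\subseteq O(N^{1-2\delta})$, so Lemma 4.1 applies with $M=1$. ∎

## 5 Embedding Lookup Circuits

We now prove Lemma 3.1. Hidden constants may depend on $\rho$, $\theta$ and $b$.

**Parameters.** Put
$$a=\left\lceil\frac{2\log\ell}{\theta}\right\rceil,\qquad B=2^a,\qquad d=\left\lceil\frac{(1-\rho)\ell}{a}\right\rceil,\qquad d'=\left\lceil\frac{\rho\ell}{a}\right\rceil\le d.$$
Let $q$ be a prime with $dB<q\le2dB$. Both $B$ and $q$ are $\ell^{O(1)}$. For large $\ell$ we have $2d\le\ell$, so $(2d)^d\le\ell^{\ell/a+1}\le\ell N^{\theta/2}$. Also $B^d\le BN^{1-\rho}$ and $B^{d'}\le BN^\rho$. Consequently,
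$$q^d\le N^{1-\rho+\theta}\qquad\text{and}\qquad q^{d'}\le N^{\rho+\theta}.\tag{1}$$

**Encoding the Tables.** Let $\Sigma=\{0,\dots,B-1\}$, viewed both as a set of integers and as a subset of $\mathbb F_q$. Pad every address with zeros to $(d+d')a$ bits, and read it as a pair $(y,x)\in\Sigma^d\times\Sigma^{d'}$. Extend the tables by zero to all such pairs.

For $v\in\Sigma^{d'}$, define a polynomial on $\mathbb F_q^d$ by
$$f_{i,v}(p)=\sum_{y\in\Sigma^d}T_i(y,v)\prod_{r=1}^d\ \prod_{u\in\Sigma\setminus\{y_r\}}\frac{p_r-u}{y_r-u}.\tag{2}$$
It agrees with $T_i(\cdot,v)$ on $\Sigma^d$, and its total degree is at most $d(B-1)\le q-2$.

**Claim 5.1.** For every address $(y,x)$ and every $p\in\mathbb F_q^d$,
$$T_i(y,x)=-\sum_{\lambda\in\mathbb F_q\setminus\{0\}}f_{i,x}(y+\lambda p).$$

*Proof.* The power sums $\sum_{\lambda\in\mathbb F_q}\lambda^j$ vanish for $0\le j\le q-2$. So the polynomial $\lambda\mapsto f_{i,x}(y+\lambda p)$ sums to zero over $\mathbb F_q$. Its value at $0$ is $T_i(y,x)$. ∎

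The check on a guess uses integer arithmetic, so we must avoid wrap-around. For $u,\sigma\in\mathbb F_q$, let $[u]_\sigma\in\{0,\dots,q-1\}$ be the integer representing $u+\sigma$. Call $\sigma$ *safe* for $p$ if $[p_r]_\sigma\le q-B$ for all $r\le d'$.

**Claim 5.2.** Every $p$ has a safe $\sigma$. If $\sigma$ is safe for $p$, then $[p_r+v_r]_\sigma=[p_r]_\sigma+v_r$ for all $v\in\Sigma^{d'}$ and $r\le d'$.

*Proof.* Each coordinate excludes $B-1$ values of $\sigma$, and $d'(B-1)<q$. The identity holds because its right-hand side is at most $q-1$. ∎

### 5.1 Algorithm Description

We define a nondeterministic procedure $\mathsf{Eval}(g)$. All calls share one register $p\in\mathbb F_q^d$. Every other variable is local to its call.

**Constants.** For a gate in layer $0$, return its value.

**Formula Gates.** Traverse the formula from left to right, calling $\mathsf{Eval}$ at the leaves. If the value of a left child determines its parent, skip the right child. Otherwise the parent has the value of the right child. The traversal stores only its position in the formula and $O(1)$ further bits.

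**Table Gates.** Let $g$ lie in layer $i$, and let $(y,x)$ be its address. To *fetch* a digit $y_r$ or $x_r$ is to obtain its bits by at most $a$ calls to $\mathsf{Eval}$ on layer $i-1$. A fetched digit is discarded after use.

Initialise $\mathit{sum}\in\mathbb F_q$ to $0$. For each $\lambda\in\mathbb F_q\setminus\{0\}$ in turn, perform the following steps.

- **Step 1: Shift.** For $r=1,\dots,d$, fetch $y_r$ and set $p_r\leftarrow\lambda p_r+y_r$.
- **Step 2: Prepare.** Let $\sigma$ be the least safe value for $p$. Set the integer $c$ to $0$.
- **Step 3: Measure.** For $r=1,\dots,d'$, fetch $x_r$ and add $x_r^2+2x_r[p_r]_\sigma$ to $c$.
- **Step 4: Jump.** Choose $v\in\Sigma^{d'}$ nondeterministically. Add $f_{i,v}(p)$ to $\mathit{sum}$, add $\|v\|^2$ to $c$, and then set $p_r\leftarrow p_r+v_r$ for all $r\le d'$. This step is a single transition, and $v$ is not retained.
- **Step 5: Check.** For $r=1,\dots,d'$, fetch $x_r$ and subtract $2x_r[p_r]_\sigma$ from $c$. After this loop, abort the run if $c\ne0$.
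- **Step 6: Restore.** For $r=1,\dots,d$, fetch $y_r$ and $x_r$, and set $p_r\leftarrow\lambda^{-1}(p_r-x_r-y_r)$. Here $x_r=0$ for $r>d'$.

Finally, return $-\mathit{sum}$.

### 5.2 Correctness

**Claim 5.3.** For every gate $g$ and every initial content of $p$, exactly one run of $\mathsf{Eval}(g)$ does not abort. It returns the value of $g$ and restores $p$.

*Proof.* We use induction on the layer. The claim is clear for constants, and for formula gates it follows directly from the induction hypothesis.

Let $g$ be a table gate. By induction, every fetch has exactly one surviving run, which gives the correct digit and leaves $p$ unchanged. This holds for every content of $p$, including one produced by a wrong jump.

Suppose the iteration for $\lambda$ starts with $p=p^0$. After Step 1, the register contains $P=y+\lambda p^0$. If Step 4 chooses $v$, then by Claim 5.2 the value tested in Step 5 is
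$$c=\sum_{r\le d'}\Big(x_r^2+2x_r[P_r]_\sigma+v_r^2-2x_r\big([P_r]_\sigma+v_r\big)\Big)=\|x-v\|^2.$$
So the run survives exactly when $v=x$. In that run, $\mathit{sum}$ increases by $f_{i,x}(y+\lambda p^0)$, and Step 6 restores $p^0$. All iterations therefore start from the same $p^0$. By Claim 5.1, the returned value is $T_i(y,x)$. ∎

A *frame* records the gate, program position and local variables of one call. A *stack* is a sequence of frames, or one of two halting states that record the returned bit. A *configuration* is a stack together with a content of $p$.

**Claim 5.4.** For a large enough constant $K$, there are at most $H=\ell^{KL}$ stacks, and every run has at most $H$ transitions.

*Proof.* A frame has $O(1)$ variables, each with $\ell^{O(1)}$ possible values. In particular, $|c|\le4dq^2$ throughout. A stack has at most $L+1$ frames, so there are $\ell^{O(L)}$ stacks.

Each call makes $\ell^{O(1)}$ transitions of its own and $\ell^{O(1)}$ calls to the preceding layer. So every run has $\ell^{O(L)}$ transitions. ∎

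**Claim 5.5.** Fix the circuit, and start $\mathsf{Eval}(g)$ with $p=0$. In every reachable configuration, the stack determines $p_{d'+1},\dots,p_d$.

*Proof.* By Claim 5.3, completed calls have returned correct values and have had no net effect on $p$. Only the calls still on the stack matter.

Fix $r>d'$. Jumps do not change $p_r$. Each call on the stack has therefore applied to $p_r$ either the identity or the map $u\mapsto\lambda u+y_r$, where $y$ belongs to the true address of its gate. The second case occurs exactly when the call evaluates a table gate and, in its current iteration, has updated coordinate $r$ in Step 1 but not yet in Step 6.

The frame determines the case, the gate and $\lambda$, and the gate determines $y$. Applying these maps to $0$, from the outermost call to the innermost, gives $p_r$. ∎

**The Final Proof.**

*Proof of Lemma 3.1.* Let each $V_\tau$ be a copy of the set of configurations. Join a configuration in $V_\tau$ to each of its successors in $V_{\tau+1}$. A halting configuration is its own successor. A transition gives no edge if it aborts or would put a variable out of range; the latter never happens in a run from the initial configuration.

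Let $s\in V_0$ be the initial configuration of $\mathsf{Eval}(g)$ with $p=0$. Let $t\in V_H$ be the halting configuration with result $1$ and $p=0$.

Claims 5.3 and 5.4 give (E1). There are at most $(H+1)Hq^d$ vertices, and by Claim 5.5 at most $(H+1)Hq^{d'}$ of them are reachable from $s$. With (1), this gives (E2) and (E3).

For (E4), broadcast the wiring and the constants, which occupy $\operatorname{polylog}N$ bits. Distribute the $\operatorname{poly}(N)$ pairs consisting of a vertex and a choice of $v$ among the machines. The edge for such a pair can be computed locally, except that a jump needs one value $f_{i,v}(p)$.

By (2), that value is a sum of $\operatorname{poly}(N)$ table bits with known coefficients. The positions of these bits depend only on $i$ and $v$. Broadcast every table bit to all the summands that use it, and aggregate all the sums in parallel. This takes $O(1)$ rounds and polynomial total memory. ∎

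## A The Conjecture with a Random Oracle

Let $u=\ell^3$ and $w=u\ell$. Read a string $z\in\{0,1\}^w$ as $u$ addresses, and write $T[z]\in\{0,1\}^u$ for the entries of a table $T$ at those addresses.

Let $M\le\operatorname{poly}(N)$ and $L\le\ell$. Choose the tables $T_i^j$, for $j\le M$ and $i\le L$, and the function
$$F:[M]\times[L]\times\{0,1\}^w\times\{0,1\}^u\to\{0,1\}^w$$
uniformly and independently. Define $M$ chains by
$$z_0^j=0^w,\qquad x_i^j=\big(j,\,i,\,z_{i-1}^j,\,T_i^j[z_{i-1}^j]\big),\qquad z_i^j=F(x_i^j).$$
If $F$ is replaced by a hash function with formulas of size $\operatorname{poly}(w)$, each chain becomes a lookup circuit of depth $2L$. That this replacement preserves hardness is an assumption, which is why the Lookup Conjecture remains a conjecture.

**Theorem 4.** Fix $\delta\in(0,1)$. Consider an MPC algorithm with $\operatorname{poly}(N)$ machines of memory $O(N^{1-\delta})$ and one machine of memory $O(MN^{1-\delta})$, which receives the tables as input. In each round, every machine may make $Q\le\operatorname{poly}(N)$ adaptive queries to $F$ and perform unbounded computation before sending its messages. If the algorithm has at most $L-1$ rounds, it outputs $z_L^1,\dots,z_L^M$ correctly with probability $o(1)$.

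*Proof.* Fix the coins of the algorithm. We use the bounded-storage principle that a short memory cannot predict a table at fresh random positions (compare [NZ96]).

**Few tables are predictable.** A *list function* $\Lambda$ assigns to every $z$ a set of at most $Q$ strings in $\{0,1\}^u$. Let $\pi(T)=\Pr_z[T[z]\in\Lambda(z)]$. Say that $\Lambda$ *predicts* $T$ if $\pi(T)>Q(7/8)^u$.

Take $m=\lfloor N/(2u)\rfloor$ independent uniform strings $z$, and let $Y$ be the number of distinct addresses in them. Each of their $mu\le N/2$ addresses is new with conditional probability at least $1/2$. Hence, for uniform $T$,
$$\mathbb E[\pi(T)^m]\le Q^m\,\mathbb E[2^{-Y}]\le Q^m(3/4)^{mu}.$$
By Markov's inequality, a fixed $\Lambda$ predicts $T$ with probability at most $(6/7)^{mu}\le2^{-N/10}$ for large $N$.

**Few chains are exposed.** Fix a round $r\le L-1$ and a machine with $S$ bits of memory. For a memory content $\xi$ and a chain $j$, define $\Lambda_{\xi,j}(z)$ as follows. Run round $r$ of the machine from $\xi$, with $F(x_r^j)$ replaced by $z$, and list every $y$ for which it queries $(j,r+1,z,y)$.

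These list functions are determined by $F$ and the tables with index at most $r$. Moreover, $\Lambda_{\xi,j}$ does not depend on the value $F(x_r^j)$.

Condition on $F$ and those tables. The tables $T_{r+1}^1,\dots,T_{r+1}^M$ remain independent and uniform. Let $\kappa=\lfloor40S/N\rfloor+1$. The probability that, for some $\xi$, the function $\Lambda_{\xi,j}$ predicts $T_{r+1}^j$ for at least $\kappa$ values of $j$ is at most
$$2^SM^\kappa2^{-\kappa N/10}\le2^{S-\kappa N/20}\le2^{-N/40}.$$

Call chain $j$ *exposed in round $r$* if $\Lambda_{\xi,j}$ predicts $T_{r+1}^j$ for some machine and its actual content $\xi$ at the start of that round. Take a union bound over machines and rounds. With probability $1-o(1)$, the small machines expose no chain, since $\kappa=1$ for them, and the large machine exposes $O(MN^{-\delta}\log N)$ chains per round. So the expected number of chains that are ever exposed is $o(M)$. Fix a chain $j$ that is ever exposed with probability $o(1)$.

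**An unexposed chain advances one step per round.** Let $A_r$ be the event that $x_{r+1}^j$ is queried during the first $r$ rounds. The event $A_0$ is empty.

The point $x_r^j$ is determined by the tables and the values of $F$ whose second argument is less than $r$. Condition on all tables and on all values of $F$ except $z_r^j=F(x_r^j)$, which remains uniform.

Suppose $A_{r-1}$ fails for one value of $z_r^j$. Then that value is not read in the first $r-1$ rounds, so these rounds are identical for all its values. The memory contents at the start of round $r$ are then fixed, and so is whether $j$ is exposed in round $r$. If it is not exposed, there are two ways for $A_r$ to occur.

- A query from an earlier round equals $x_{r+1}^j$. This point contains $z_r^j$, so the probability is at most $\operatorname{poly}(N)\,2^{-w}$.
- Some machine queries $x_{r+1}^j$ in round $r$. This means $T_{r+1}^j[z_r^j]\in\Lambda_{\xi,j}(z_r^j)$, which has probability at most $Q(7/8)^u$ for each machine.

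Both contributions are $N^{-\omega(1)}$. Summing over $r$ gives $\Pr[A_{L-1}]=o(1)$. If $A_{L-1}$ fails, the algorithm never queries $x_L^j$, and it outputs $z_L^j$ with probability at most $2^{-w}$. ∎

## B A Nearly Matching Upper Bound

We combine the path decomposition used for skeleton graphs in [BCC+24, CQ26] with infrequent detours, in the spirit of near-additive spanners [EP04].

*Proof of Theorem 3(2).* We may assume that $\varepsilon\ge1/n$, since otherwise exact repeated squaring is fast enough. We may also assume that $G$ is connected, by adding edges of sufficiently large polynomial weight as in [CQ26, Lemma 2.6].

**Algorithm.** Let $k=\lfloor\sqrt n\rfloor$. Compute $E_k$ by Lemma 2.1, and put $G'=G\cup E_k$. Sample a set $A$ of $O(\sqrt n\log n)$ vertices. With high probability, it meets every $N_k(u)$.

Let $r=\lceil2/\varepsilon\rceil$, and let $h$ be the least power of two with $h\ge4r$. Compute $\Delta=d_{G'}^{(h)}$ by $\log h$ min-plus squarings. Each takes $O(1)$ rounds with $O(n^3)$ total memory.

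The restriction of $\Delta$ to $A\times A$ fits on one machine, which computes the distances $d_A$ in the weighted graph it defines. Two more min-plus products give the output
$$\min\Big\{\Delta(u,v),\ \min_{x,y\in A}\big(\Delta(u,x)+d_A(x,y)+\Delta(y,v)\big)\Big\}.$$
The total number of rounds is $O(\log\log n+\log(1/\varepsilon))$.

**Correctness.** Every finite estimate is the length of a walk in $G$, so it is at least $d_G(u,v)$.

For the upper bound, fix a shortest path from $u$ to $v$. Put $u_0=u$, and let $u_{i+1}$ be the first vertex after $u_i$ on the path that lies outside $N_k(u_i)$, as long as one exists. The segment from $u_i$ to $u_{i+1}$ can be traversed with at most two edges of $G'$ at no extra length. The part after the last $u_i$ needs at most one edge. Choose $a_i\in A\cap N_k(u_i)$. Since $u_{i+1}\notin N_k(u_i)$, we have $d_G(u_i,a_i)\le d_G(u_i,u_{i+1})$.

Divide the segments into consecutive groups of $r$, leaving fewer than $r$ at the end. In each full group, take a shortest segment, say the one starting at $u_i$, and insert the detour $u_i\to a_i\to u_i$. This adds at most a fraction $2/r\le\varepsilon$ of the length of the group.

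The resulting walk has length at most $(1+\varepsilon)d_G(u,v)$. The inserted vertices of $A$ cut it into pieces, each with at most $2r-1$ segments and two further edges. So each piece has at most $4r\le h$ edges of $G'$, and the output is at most the length of this walk. ∎
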